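# Motion in Place of Money: The Price of Truthful Negotiation Between Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider scalar integrators with quadratic costs that must reach a common state at a deadline $T$. Each agent has a private preferred state and may misrepresent it. Weights and initial states are public, positions are measured and relayed honestly, and there are no payments. If the meeting point is settled before the agents move, the best worst-case ratio between the achieved and optimal costs of agreement is $n/\lceil n/2\rceil$ for $n$ equally weighted agents, whatever the horizon. Moving while negotiating removes this barrier. For all large $T$ we give a real-time distributed algorithm that reaches exact agreement, enforces only the terminal constraint, and makes compliance an ex post Nash equilibrium. Its ratio is at most $1+\Lambda/T+O(T^{-2})$ for an explicit constant $\Lambda$. No truthful rule, even a centralized and randomized one, does better than $1+\Lambda/T-O(T^{-3/2})$. We also find the exact optimum for two equally weighted agents that must agree exactly, and show that the loss need not vanish when a state weight is private.

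**Key words.** multiagent systems, finite-time consensus, mechanism design without money, costly signaling

**AMS subject classifications.** 93A14, 91B03, 49N10

## 1. Introduction

Distributed optimal control methods are often described as negotiations between self-interested agents. Their analysis usually assumes that every agent runs the prescribed algorithm on its true cost. When the cost is private, an agent may do better by misrepresenting it.

The preference-based agreement problem of Zelazo, Bürger, and Allgöwer [15] is a natural place to study this difficulty. Each agent pays for control energy and for its distance from a preferred state, and all agents must coincide at a deadline. One approach, as in [7], is to negotiate a meeting point and then steer to it. The shrinking horizon preference agreement (SHPA) algorithm of [15] instead lets the agents move during the negotiation, in order to save time. It takes their announcements at face value.

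We ask whether moving while negotiating can achieve something that unlimited offline computation cannot. Specifically, can motion make the negotiation truthful, and what is the least loss of optimality that this requires?

The standard way to obtain truthful behavior in distributed optimization is to levy Groves taxes [11, 14]. Without money one can use a median [10], whose ratio of $2$ for the sum of squares is optimal among deterministic rules for choosing a point [4]. One can also have the agents waste resources in place of paying taxes [2, 6]. For equal weights, wasting the Clarke tax [1] gives the ratio $1+1/(n-1)$. Neither guarantee improves with the horizon.

The main result of this paper is that, when only the preferences are private, the optimal ratio without money is
$$1+\Lambda/T+O(T^{-3/2}).$$
For equal weights, $\Lambda=1/(n^2P_\infty)$, where $P_\infty$ is the steady-state regulator gain of one agent. The rate and the constant are attained in real time on any tree with honest measurement and relaying. In our algorithm the meeting point depends on time averages of the agents' positions. An agent can therefore pull the meeting point only by spending the horizon away from its preference.

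That costly actions can make claims credible is the idea of signaling [13]. Least-cost separation is due to Riley [12], and equilibria with exaggerated signals appear in [8]. The closest work in economics that we know is [3], where costly messages enlarge the set of implementable outcomes. Our contributions are the sharp loss over all truthful rules and an algorithm that attains it using only the dynamics already present in the problem.

Section 2 formulates the problem and solves its offline version. Section 3 presents the algorithm, and section 4 proves its optimality. Section 5 evaluates the formulas on examples, and section 6 concludes.

**Notation.** Trajectories are vectors in $\mathbb R^T$ indexed by $t=1,\dots,T$. A prime denotes transposition, $\mathbb 1$ is the all-ones vector, and $e_T$ is the last basis vector. We write $\mathsf E$ for expectation and $\partial_i$ for $\partial/\partial y_i$. The vector $(\tilde y_i,y_{-i})$ is $y$ with its $i$th entry replaced by $\tilde y_i$. In asymptotic statements $T\to\infty$, with the graph and the weights fixed.

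## 2. The agreement problem with private preferences

As in [15], $n\ge2$ agents communicate over a tree, whose diameter we denote by $D$. Agent $i$ has dynamics $x_i(t+1)=x_i(t)+u_i(t)$, initial state $x_{i0}\in\mathbb R$, and cost
$$J_i=\frac12\sum_{t=0}^{T-1}\Big(q_i\,(x_i(t+1)-\xi_i)^2+r_i\,u_i(t)^2\Big),\qquad q_i,r_i>0. \tag{2.1}$$
The optimal control problem (OCP) is to minimize $\sum_iJ_i$ subject to $x_1(T)=\dots=x_n(T)$.

The preference $\xi_i\in\mathbb R$ is known only to agent $i$, and all other data are public. Each agent minimizes its own expected cost, and there are no payments. Agents cannot falsify their measured positions. As in [14, Remark 3], they also cannot tamper with what the network relays.

We use the gains of [15, (3.5)–(3.8)]. Suppose that an agent is at $x$ with $k$ steps remaining, and minimizes its cost plus $\gamma x_i(T)$. Its first control and its terminal state are then
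$$-P_i(k)(x-\xi_i)-r_i^{-1}K_i(k)\gamma,\qquad \xi_i+K_i(k)(x-\xi_i)-q_i^{-1}P_i(k)\gamma. \tag{2.2}$$
If $\rho_i\in(0,1)$ solves $r_i(1-\rho_i)^2=q_i\rho_i$, the recursions for the gains have the solutions
$$P_i(k)=(1-\rho_i)\frac{1-\rho_i^{2k}}{1+\rho_i^{2k+1}},\qquad K_i(k)=\frac{(1+\rho_i)\rho_i^{k}}{1+\rho_i^{2k+1}}.$$
Thus $P_i$ increases to $1-\rho_i$ and $K_i$ decreases to $0$, both exponentially fast.

### 2.1. The cost of agreement

Let $H_i$ be the Hessian of $J_i$ as a function of the trajectory. With $v(0)=0$,
$$(H_iv)(t)=\begin{cases}q_iv(t)+r_i\big(2v(t)-v(t-1)-v(t+1)\big),&t<T,\\ q_iv(T)+r_i\big(v(T)-v(T-1)\big),&t=T.\end{cases}$$
Write $\langle v,w\rangle_i=v'H_iw$, with norm $\|\cdot\|_i$, and define
$$m_i=\frac{q_i}{P_i(T)},\qquad a_i=\frac{q_i}{1-K_i(T)}H_i^{-1}\mathbb 1,\qquad b_i=m_iH_i^{-1}e_T.$$
By (2.2), $a_i(T)=b_i(T)=1$ and $a_i(1)=P_i(T)/(1-K_i(T))$. Moreover,
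$$\langle a_i,v\rangle_i=\frac{q_i\mathbb 1'v}{1-K_i(T)},\qquad \langle b_i,v\rangle_i=m_iv(T). \tag{2.3}$$
Hence $c_i=a_i-b_i$ is orthogonal to $b_i$. Applying the identity $\mathbb 1'H_iv=q_i\mathbb 1'v+r_iv(1)$ to $v=a_i$ gives
$$\tau_i:=\frac{\|c_i\|_i^2}{m_i}=\frac{q_iT-r_iP_i(T)}{m_i(1-K_i(T))^2}-1,\qquad m_i\tau_i=q_iT+O(1). \tag{2.4}$$
For $T\ge2$ we have $\tau_i>0$, because $\mathbb 1$ and $e_T$ are not parallel.

Left alone, agent $i$ would end at $y_i=\xi_i+K_i(T)(x_{i0}-\xi_i)$. This is an invertible function of $\xi_i$, so we use $y_i$ as the private parameter. The unconstrained minimizer of $J_i$ is the *free trajectory*
$$\mathbf x_i^\circ(y_i)=x_{i0}\mathbb 1+(y_i-x_{i0})a_i,$$
and any trajectory $\mathbf x$ costs an additional $\frac12\|\mathbf x-\mathbf x_i^\circ(y_i)\|_i^2$.

By (2.3), the cheapest way to end at $z$ is to add $(z-y_i)b_i$, at cost $\frac12m_i(z-y_i)^2$. Put
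$$\pi_i=\frac{m_i}{\sum_jm_j},\qquad \bar y=\sum_i\pi_iy_i,\qquad s_i=y_i-\bar y.$$
The OCP then has meeting point $\bar y$, trajectories $\bar{\mathbf x}_i=\mathbf x_i^\circ(y_i)-s_ib_i$, and node multipliers $\bar\gamma_i=m_is_i$. The optimal cost of agreement is $\bar C(y)=\frac12\sum_im_is_i^2$.

### 2.2. Truthful rules and the optimality gap

DEFINITION 2.1. *A* rule *assigns to each $y\in\mathbb R^n$, measurably, random trajectories $X_1(y),\dots,X_n(y)$ with finite second moments. It is* truthful *if, for all $i$, $y$, and $\tilde y_i$,*
$$C_i(y):=\tfrac12\mathsf E\|X_i(y)-\mathbf x_i^\circ(y_i)\|_i^2\le\tfrac12\mathsf E\|X_i(\tilde y_i,y_{-i})-\mathbf x_i^\circ(y_i)\|_i^2 .$$

We call an algorithm *faithful* if compliance is an ex post Nash equilibrium. This means that, for every $y$, no agent gains by deviating while the others comply. One available deviation is to act as if one's preference were different. The trajectories of any faithful algorithm therefore form a truthful rule.

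Let $d_i=X_i-\bar{\mathbf x}_i$, $\ell_i=\frac12\mathsf E\|d_i\|_i^2$, and $\ell=\sum_i\ell_i$. Expanding the square gives
$$C_i=\tfrac12m_is_i^2-s_i\,\mathsf E\langle b_i,d_i\rangle_i+\ell_i. \tag{2.5}$$
Since $\sum_i\bar\gamma_i=0$, we obtain $\sum_iC_i+\sum_i\bar\gamma_i\mathsf EX_i(T)=\bar C+\ell$. So the *loss* $\ell$ is the excess of the Lagrangian at the optimal multiplier. Under exact agreement it is the excess of the total cost.

The *gap* of a rule is the least $\Delta\in[1,\infty]$ such that
$$\ell(y)\le(\Delta-1)\,\bar C(y)\quad\text{for all }y.$$
This is the worst case of the ratio in [15, (4.13)], after the unavoidable cost $\sum_i\min J_i$ is subtracted from numerator and denominator. The subtraction can only increase the ratio.

We use truthfulness through the following form of the envelope theorem [9].

LEMMA 2.2. *For a truthful rule and fixed $y_{-i}$, the function $C_i$ is locally Lipschitz in $y_i$. For almost every $y_i$,*
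$$\partial_iC_i=-\mathsf E\langle a_i,X_i-\mathbf x_i^\circ(y_i)\rangle_i, \tag{2.6}$$
$$\partial_i\big(\ell_i-s_i\,\mathsf E\langle b_i,d_i\rangle_i\big)=\pi_i\bar\gamma_i-\mathsf E\langle a_i,d_i\rangle_i. \tag{2.7}$$

*Proof.* The function $C_i-\frac12\|a_i\|_i^2y_i^2$ is a minimum over $\tilde y_i$ of affine functions of $y_i$, attained at $\tilde y_i=y_i$. It is therefore finite and concave. Where it is differentiable, its derivative is the slope of the attaining function, which gives (2.6). The right side of (2.6) equals $m_is_i-\mathsf E\langle a_i,d_i\rangle_i$. Now (2.7) follows from (2.5) and $\partial_is_i=1-\pi_i$. □

Setting $d_i=0$ in (2.7) shows that the solution of the OCP is not truthful.

### 2.3. Negotiating before moving

An *offline* algorithm selects a possibly random meeting point $Z(y)$ before time $0$. Each agent then travels there as it pleases. We charge nothing for the negotiation time. Faithfulness requires
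$$\mathsf E(Z(y)-y_i)^2\le\mathsf E(Z(\tilde y_i,y_{-i})-y_i)^2. \tag{2.8}$$

THEOREM 2.3. *Let $p$ be the largest subset sum $\sum_{i\in S}\pi_i$ that does not exceed $1/2$. The least gap of a faithful offline algorithm, randomized or not, is $1/(1-p)$. For equal weights it is $n/\lceil n/2\rceil$, for every $T$.*

The proof is in Appendix A. The optimum is attained by a weighted median, as [4, 10] suggest. Randomization improves the ratio to $3/2$ in [4], where individual costs are linear in distance. With the costs (2.1) it gives no improvement.

## 3. A faithful real-time agreement algorithm

We first identify a family of truthful rules. We then select one whose trajectories can be computed in real time and need not be enforced.

LEMMA 3.1. *Suppose that $v_1,\dots,v_n\in\mathbb R^T$ satisfy*
$$v_i(T)=1,\qquad\langle v_i,a_i\rangle_i=(1-\pi_i)\|v_i\|_i^2, \tag{3.1}$$
*and define the plans $\hat{\mathbf x}_i(y)=\mathbf x_i^\circ(y_i)-s_iv_i$. Then the hyperplane*
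$$\mathcal H_i=\{\mathbf x:\langle v_i,\mathbf x-\hat{\mathbf x}_i(y)\rangle_i=0\}$$
*does not depend on $y_i$, and $\hat{\mathbf x}_i(y)$ is the unique minimizer of $J_i$ on it. The plans form a truthful rule, they all end at $\bar y$, and $\ell_i=\frac12s_i^2(\|v_i\|_i^2-m_i)$.*

*Proof.* The derivative $\partial_i\hat{\mathbf x}_i=a_i-(1-\pi_i)v_i$ is orthogonal to $v_i$ by (3.1). Hence $\mathcal H_i$ is independent of $y_i$ and contains the plan for every report of agent $i$. Since $\hat{\mathbf x}_i(y)-\mathbf x_i^\circ(y_i)$ is parallel to $v_i$, the plan is the orthogonal projection of the free trajectory onto $\mathcal H_i$. Finally, $d_i=-s_i(v_i-b_i)$ and $\langle v_i,b_i\rangle_i=m_i$. □

Put $N=D+1$, and assume that
$$q_i(T-2N)>2r_i,\qquad K_i(T-N)\le\pi_i,\qquad i=1,\dots,n. \tag{3.2}$$
These conditions hold for all large $T$.

LEMMA 3.2. *Under (3.2) there are vectors $v_i$ that satisfy (3.1) and*
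$$v_i(t)=0\ \ (t\le N),\qquad (H_iv_i)(t)=0\ \ (T-N<t<T),\qquad \lambda_i:=(H_iv_i)(T)>0.$$
*With $\tilde m_i=q_i/P_i(T-N)$, they obey*
$$\|v_i\|_i^2\le\tilde m_i+\frac{\pi_i^2\tilde m_i^2}{q_i(T-2N)-2r_i}. \tag{3.3}$$

The construction, given in Appendix B, uses only public data. The first condition means that a plan needs no information from other agents until time $N$. The second means that the vector
$$w_i=e_T-\lambda_i^{-1}H_iv_i$$
vanishes after time $T-N$. This leaves enough time to communicate $w_i'\mathbf x_i$ before the last move.

---

**Algorithm 1.** Negotiation by motion.

1. Each agent follows its free trajectory up to time $N$. Its bid is read from its first move: $\hat y_i=x_{i0}+(x_i(1)-x_{i0})/a_i(1)$.
2. Between times $1$ and $N$, the network computes $\sum_j\pi_j\hat y_j$.
3. Each agent follows the plan $\hat{\mathbf x}_i(\hat y)$ up to time $T-1$.
4. Between times $T-N$ and $T-1$, the network computes from the actual trajectories
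$$z=\sum_j\pi_j\hat y_j+\sum_jw_j'\big(\mathbf x_j-\hat{\mathbf x}_j(\hat y)\big). \tag{3.4}$$
5. Each agent applies $u_i(T-1)=z-x_i(T-1)$.

---

Only the move in step 5 is compulsory. The motions in steps 1 and 3 are recommendations.

Each sum takes $D$ rounds, with one scalar per directed edge per round. An agent sends each neighbor its own term plus the latest messages from its other neighbors. After $k$ rounds it has thereby received the sum of all other terms within distance $k$.

THEOREM 3.3. *Assume (3.2). Algorithm 1 is faithful: if the other agents comply, the recommended trajectory is the unique best trajectory available to agent $i$. Under compliance all agents meet exactly at $\bar y$, and*
$$\ell(y)\le\frac12\sum_is_i^2\left(\tilde m_i-m_i+\frac{\pi_i^2\tilde m_i^2}{q_i(T-2N)-2r_i}\right). \tag{3.5}$$

*Proof.* Let agent $i$ use any strategy while the others comply. Then $\hat y=(\hat y_i,y_{-i})$. The terms with $j\ne i$ in the second sum of (3.4) vanish, since $w_j(T)=0$. The first sum equals $e_T'\hat{\mathbf x}_i(\hat y)$. The obligation $x_i(T)=z$ therefore reads
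$$0=(e_T-w_i)'\big(\mathbf x_i-\hat{\mathbf x}_i(\hat y)\big)=\lambda_i^{-1}\langle v_i,\mathbf x_i-\hat{\mathbf x}_i(\hat y)\rangle_i .$$
By Lemma 3.1 this says that $\mathbf x_i\in\mathcal H_i$, whatever the bid $\hat y_i$. Compliance yields the unique minimizer of $J_i$ on $\mathcal H_i$. The remaining claims follow from Lemma 3.1 and (3.3). □

The recommended motion solves a small modification of the SHPA subproblem. Up to time $N$ the multiplier is zero. Afterwards it is $\lambda_is_i$, and on the window $N<t\le T-N$ the preference is shifted to $\xi_i+\epsilon_is_i$, with $\epsilon_i=O(1/T)$ as in Appendix B. Each agent thus leans slightly away from the meeting point. On the same window $w_i(t)$ is constant and asymptotic to $\pi_i/T$, so the meeting point responds to the agent's average position.

## 4. Performance and optimality analysis

The leading term of (3.5) is $\Psi(y)/T$, where
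$$\Psi(y)=\frac12\sum_i\frac{(\pi_i\bar\gamma_i)^2}{q_i}.$$
Let $m_i^\infty=q_i/(1-\rho_i)$ and $\pi_i^\infty=m_i^\infty/\sum_jm_j^\infty$. The maximum of $\Psi/\bar C$ converges exponentially fast to
$$\Lambda=\max\left\{\sum_i\frac{(\pi_i^\infty)^2}{1-\rho_i}\,m_i^\infty s_i^2\ :\ \sum_im_i^\infty s_i=0,\ \ \sum_im_i^\infty s_i^2=1\right\}.$$
For equal weights, $\Lambda=1/(n^2(1-\rho))$.

The next theorem shows that this leading term cannot be improved, either in the worst case or near any given preference profile. Its lower bounds allow centralized and randomized rules. They also allow rules that, like SHPA, need not reach exact agreement.

THEOREM 4.1. *Fix the tree and the weights. The following bounds hold uniformly over rules and initial states.*

(i) *Algorithm 1 satisfies $\ell(y)\le(1+O(1/T))\Psi(y)/T$, uniformly in $y$. Its gap is at most $1+\Lambda/T+O(T^{-2})$.*

(ii) *For each fixed $y^0\in\mathbb R^n$, every truthful rule satisfies*
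$$\sup_{\|y-y^0\|_\infty\le T^{-1/4}}\ell(y)\ge\frac{\Psi(y^0)}{T}-O(T^{-3/2}).$$

(iii) *Every truthful rule has gap at least $1+\Lambda/T-O(T^{-3/2})$.*

*Proof.* Part (i) follows from (3.5), because $\tilde m_i-m_i$ is exponentially small.

For the lower bounds we adapt the integration by parts behind the van Trees inequality [5]. Let $h=T^{-1/4}$, and let $Q$ be the cube in (ii). On $Q$ define the probability density
$$\phi(y)=\prod_j\frac{15}{16h}\left(1-\frac{(y_j-y_j^0)^2}{h^2}\right)^2 .$$
It vanishes on the boundary of $Q$ and has mean $y^0$. The function $\psi_i=\partial_i\log\phi$ satisfies $\int\phi\psi_i^2=10/h^2$.

We claim that, if $\ell\le B/T$ on $Q$ for a fixed constant $B$, then
$$\int\phi\,\ell\ge\frac{\Psi(y^0)}T-O(T^{-3/2}). \tag{4.1}$$
Multiply (2.7) by $\phi$, integrate by parts in $y_i$, and then integrate over $y_{-i}$. This is justified by Lemma 2.2 and the boundedness of $\ell$ on $Q$. Since $\bar\gamma_i$ is linear in $y$, we obtain
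$$\pi_i\bar\gamma_i(y^0)=\int\phi\,\mathsf E\langle a_i+\psi_is_ib_i,\,d_i\rangle_i-\int\phi\,\psi_i\ell_i .$$
The last integral has absolute value at most $\sqrt{10}\,B/(hT)=O(T^{-3/4})$. By the Cauchy–Schwarz inequality, the first has absolute value at most $(2I_i\int\phi\ell_i)^{1/2}$, where
$$I_i=\int\phi\,\|a_i+\psi_is_ib_i\|_i^2=m_i\tau_i+m_i\int\phi\,(1+\psi_is_i)^2=q_iT+O(T^{1/2}).$$
Here we used the orthogonality of $b_i$ and $c_i$, together with (2.4). Therefore
$$\int\phi\,\ell_i\ge\frac{\big(|\pi_i\bar\gamma_i(y^0)|-O(T^{-3/4})\big)_+^2}{2I_i}\ge\frac{(\pi_i\bar\gamma_i(y^0))^2}{2q_iT}-O(T^{-3/2}).$$
Summing over $i$ proves (4.1).

For (ii), either $\ell$ exceeds $\Psi(y^0)/T$ somewhere on $Q$, or (4.1) applies. The conclusion holds in both cases.

For (iii), let $y^0$ be a maximizer in the definition of $\Lambda$. We may assume $\Delta\le1+\Lambda/T$, so that (4.1) applies. Since $\bar C$ is quadratic and $\phi$ has mean $y^0$,
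$$\int\phi\,\ell\le(\Delta-1)\int\phi\,\bar C=(\Delta-1)\big(\bar C(y^0)+O(T^{-1/2})\big).$$
Up to exponentially small terms, $\bar C(y^0)=1/2$ and $\Psi(y^0)=\Lambda/2$. Comparison with (4.1) gives (iii). □

The lower bound does not depend on our subtraction of unavoidable costs. If $x_{i0}=y_i^0$ for all $i$, then $\min J_i\le\frac12r_i(\xi_i-x_{i0})^2=O(h^2)$ on $Q$. For these initial states the proof of (iii) applies equally to the original ratio of [15].

Exact answers at finite horizons are available in two cases. They concern rules whose whole trajectories are prescribed at time $0$, and so serve as benchmarks for real-time algorithms. The first is the analogue of Riley's least-cost separating outcome [12].

THEOREM 4.2. *Let $T\ge2$, and let $\eta_i$ be the positive root of*
$$\tau_i\eta_i+(1-\pi_i)\tau_i\eta_i^2=\pi_i. \tag{4.2}$$
*Every truthful rule under which all agents always meet at $\bar y$ satisfies*
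$$\ell_i(y)\ge\tfrac12m_i\tau_i\eta_i^2s_i^2\qquad\text{for all }i\text{ and }y.$$
*The rule of Lemma 3.1 with $v_i=b_i-\eta_ic_i$ attains equality for all $i$ and $y$.*

*Proof.* For this $v_i$, condition (3.1) reduces to (4.2), and Lemma 3.1 gives the stated loss.

For the lower bound, fix $y_{-i}$ and write $\ell_i=f(s)$, where $s=s_i$. Drop the index $i$. Since $d(T)=0$, we have $\langle b,d\rangle=0$ and $\langle a,d\rangle=\langle c,d\rangle$. Thus (2.7) gives
$$(1-\pi)\frac{df}{ds}\ge\pi ms-\sqrt{2m\tau f}\qquad\text{almost everywhere.}$$
By (4.2), the function $f_*(s)=\frac12m\tau\eta^2s^2$ satisfies this relation with equality for $s\ge0$.

Suppose that $f(s_1)<f_*(s_1)$ for some $s_1>0$. Since $f(0)\ge0$, there is a last point $s_0\in[0,s_1)$ at which $f\ge f_*$. On $(s_0,s_1)$ the differential inequality makes $f-f_*$ nondecreasing, a contradiction. The case $s<0$ is symmetric. □

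For comparison, the Clarke tax of agent $i$ is $\frac12m_is_i^2\,\pi_i/(1-\pi_i)$. By (4.2), wasting this amount is strictly worse whenever $s_i\neq0$, and it is worse by a factor of order $T$ as the horizon grows.

For two equally weighted agents, the restriction on the meeting point can be removed.

THEOREM 4.3. *Let $n=2$, $T\ge2$, $q_1=q_2$, and $r_1=r_2$. Among all truthful rules with exact agreement, the least gap is*
$$1+\big(\sqrt{1+\tau}-\sqrt\tau\big)^2,$$
*where $\tau$ is given by (2.4).*

The proof is in Appendix A. Formally setting $\tau=0$ recovers the offline value $2$.

These results rely on the weights being public. Imitating another preference is costly throughout the horizon. For an agent resting at its preference, imitating another weight is costly only near the deadline.

PROPOSITION 4.4. *Let $n=2$, $x_{10}=\xi_1=0$, and $x_{20}=\xi_2\ne0$. Suppose that $q_1$ is private and all other data are public. For every $q>0$ there are $\tilde q>q$ and $\delta>0$ such that, for all large $T$, every rule that is truthful about $q_1\in\{q,\tilde q\}$ has loss at least $\delta$ for one of the two values.*

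The proof is in Appendix C.

## 5. Numerical examples

We evaluate the formulas for $q_i=r_i=1$. For two agents, Theorems 2.3 and 4.3 give the following values.

| $T$ | 2 | 5 | 10 | 30 |
|---|---|---|---|---|
| $\tau$ | 0.313 | 1.770 | 4.799 | 17.159 |
| Least offline gap | 2 | 2 | 2 | 2 |
| Least gap of a truthful rule with exact agreement | 1.344 | 1.112 | 1.047 | 1.014 |

Next take six agents and $T=30$, the problem size simulated in [15]. Every tree has $N\le6$, so (3.2) holds and the denominator in (3.5) is at least $16$. Both $m_i$ and $\tilde m_i$ equal $1.618034$ to six decimals. Algorithm 1 therefore has gap below $1.003$. Wasting the Clarke tax gives $1.2$, and the best faithful offline algorithm gives $2$.

## 6. Concluding remarks

Moving while negotiating was proposed in [15] as a way to save time. With public weights and honestly measured and relayed positions, it also serves as a substitute for money. It reduces the relative loss required by truthfulness from a constant to $\Lambda/T$ at leading order, and no truthful rule has a smaller leading term.

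We have considered only unilateral deviations. The effect of coalitions remains open, as does the exact finite-horizon gap for three or more agents.

## Appendix A. Proofs of Theorems 2.3 and 4.3

Both lower bounds use an average over translations.

LEMMA A.1. *Let $g_1,g_2$ be bounded measurable functions on the strip $0\le\beta-\alpha\le1$, with $(g_1+g_2)(\alpha,\beta)\ge\kappa(\beta-\alpha)$. Define*
$$U_1(\alpha,\beta)=\int_0^{\beta-\alpha}g_1(\beta-u,\beta)\,du,\qquad U_2(\alpha,\beta)=\int_0^{\beta-\alpha}g_2(\alpha,\alpha+u)\,du.$$
*Then $\sup_\alpha(U_1+U_2)(\alpha,\alpha+1)\ge\kappa/2$.*

*Proof.* The average of $(U_1+U_2)(\alpha,\alpha+1)$ over $\alpha\in[0,A]$ is
$$\int_0^1\frac1A\int_0^A\big(g_1(\alpha+1-u,\alpha+1)+g_2(\alpha,\alpha+u)\big)\,d\alpha\,du.$$
Replacing the first term by $g_1(\alpha,\alpha+u)$ shifts its range of integration by at most $1$, and so changes the average by $O(1/A)$. The resulting expression is at least $\int_0^1\kappa u\,du$. Let $A\to\infty$. □

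*Proof of Theorem 2.3.* Let $z$ be the least point with $\sum_{y_i\le z}\pi_i\ge1/2$. A false report cannot move $z$ closer to the reporting agent, so (2.8) holds. The agents strictly on either side of $z$ have total weight at most $1/2$, and hence at most $p$.

Put $V=\sum_i\pi_i(y_i-z)^2$. If $\bar y\ge z$, then
$$\bar y-z\le\sum_{y_i>z}\pi_i(y_i-z)\le\sqrt{pV},$$
and the other case is symmetric. Thus $\sum_i\pi_is_i^2=V-(\bar y-z)^2\ge(1-p)V$. This proves the upper bound.

For the lower bound, assume that $\Delta<\infty$, and choose a set $S$ of weight $p$. Let $Z(\alpha,\beta)$ be the meeting point when $y_i=\alpha$ on $S$ and $y_i=\beta$ elsewhere. Set
$$U_1=\tfrac12\mathsf E(Z-\alpha)^2,\qquad U_2=\tfrac12\mathsf E(Z-\beta)^2.$$
Neither group gains from a joint false report. Indeed, its members can be switched back to the truth one at a time, and by (2.8) no switch increases their common expected squared distance (compare [4, Lemma 13]).

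The argument of Lemma 2.2 now gives $\partial_\alpha U_1=\alpha-\mathsf EZ$ and $\partial_\beta U_2=\beta-\mathsf EZ$ almost everywhere on each coordinate line. Since $\Delta<\infty$, both $U_j$ vanish on the diagonal, and $\mathsf EZ-\alpha$ is bounded on the strip. Lemma A.1 applies with $g_1=\mathsf EZ-\alpha$, $g_2=\beta-\mathsf EZ$, and $\kappa=1$. At $(\alpha,\alpha+1)$, the definition of the gap gives
$$p\,(U_1+U_2)\le pU_1+(1-p)U_2\le\tfrac12\Delta\,p(1-p).$$
Hence $\Delta\ge1/(1-p)$. □

*Proof of Theorem 4.3.* Assume that $\Delta<\infty$, and put $\omega=\sqrt{\Delta-1}$. Let $y=(\alpha,\beta)$ with $u=\beta-\alpha\ge0$, and let $Z$ be the meeting point. Then $\bar C=mu^2/4$ and $\ell\le\omega^2mu^2/4$.

Both $C_i$ vanish on the diagonal. By (2.6), they have the form required in Lemma A.1, with
$$g_1=m(\mathsf EZ-\alpha)+\mathsf E\langle c,d_1\rangle,\qquad g_2=m(\beta-\mathsf EZ)-\mathsf E\langle c,d_2\rangle.$$
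These functions are bounded on the strip, and the Cauchy–Schwarz inequality gives
$$g_1+g_2\ge mu-2\sqrt{m\tau\ell}\ge m(1-\sqrt\tau\,\omega)\,u.$$
At $u=1$ we have $C_1+C_2\le\Delta m/4$. The lemma therefore yields $1+\omega^2\ge2(1-\sqrt\tau\,\omega)$, that is, $\omega\ge\sqrt{1+\tau}-\sqrt\tau$.

The rule of Theorem 4.2 has $\omega=\sqrt\tau\,\eta$. It attains equality, by (4.2) with $\pi=1/2$. □

## Appendix B. Proof of Lemma 3.2

Drop the index $i$. Define vectors $\tilde b$ and $\tilde c$, both zero for $t\le N$, by
$$\tilde b(T)=1,\qquad(H\tilde b)(t)=0\quad(N<t<T),$$
$$\tilde c(T)=0,\qquad(H\tilde c)(t)=\begin{cases}q,&N<t\le T-N,\\0,&T-N<t<T.\end{cases}$$
They exist and are unique because principal submatrices of $H$ are positive definite. They are orthogonal because $H\tilde b$ vanishes on the support of $\tilde c$.

The vector $\tilde b$ is the vector $b$ for horizon $T-N$, preceded by zeros. Hence $\|\tilde b\|^2=(H\tilde b)(T)=\tilde m$. The identities (2.3) for that horizon give $q\mathbb 1'\tilde b=(1-K(T-N))\tilde m$. Since $K$ is decreasing, (3.2) implies
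$$(1-\pi)\tilde m\le\langle a,\tilde b\rangle=\tilde m\,\frac{1-K(T-N)}{1-K(T)}\le\tilde m. \tag{B.1}$$

Evaluating the equation for $\tilde c$ at a positive maximum or a negative minimum shows that $0\le\tilde c\le1$. Summing the equation over $N<t<T$ gives
$$q\mathbb 1'\tilde c+r\tilde c(N+1)+r\tilde c(T-1)=q(T-2N).$$
Also $\|\tilde c\|^2=q\sum_{N<t\le T-N}\tilde c(t)$. By (2.3),
$$\langle a,\tilde c\rangle\ge q\mathbb 1'\tilde c\ge\max\big\{\|\tilde c\|^2,\ q(T-2N)-2r\big\}>0. \tag{B.2}$$

Let $\epsilon\ge0$ solve
$$(1-\pi)\|\tilde c\|^2\epsilon^2+\langle a,\tilde c\rangle\,\epsilon=\langle a,\tilde b\rangle-(1-\pi)\tilde m. \tag{B.3}$$
By (B.1) the right side lies in $[0,\pi\tilde m]$. So this root exists, and $\epsilon\le\pi\tilde m/\langle a,\tilde c\rangle$.

Set $v=\tilde b-\epsilon\tilde c$. Then $\|v\|^2=\tilde m+\epsilon^2\|\tilde c\|^2$, and (B.3) is exactly the second condition in (3.1). The bound (3.3) follows from (B.2). The vanishing conditions hold by construction, and $\lambda=\tilde m+\epsilon r\tilde c(T-1)>0$. □

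## Appendix C. Proof of Proposition 4.4

Write $r=r_1$. For $q_1=\theta$, let $\|\cdot\|_\theta$ be the norm of agent 1, let $\bar{\mathbf x}^\theta$ be its optimal trajectory, and let $\ell(\theta)$ be the loss. Since $x_{10}=\xi_1=0$, its cost is $\frac12\|\mathbf x\|_\theta^2$ and $\bar{\mathbf x}^\theta=\bar y\,b_1$.

With $\rho=\rho_1(\theta)$, we have
$$b_1(T-j)=\frac{\rho^j-\rho^{2T-j}}{1-\rho^{2T}}\le\rho^j,$$
and this tends to $\rho^j$ as $T\to\infty$. The meeting point tends to
$$z(\theta)=\frac{m_2^\infty\,\xi_2}{m_2^\infty+\frac12\big(\theta+\sqrt{\theta^2+4\theta r}\big)}.$$
By dominated convergence,
$$\|\bar{\mathbf x}^\theta\|_q^2\longrightarrow F(\theta)=z(\theta)^2\,\frac{q+r(1-\rho)^2}{1-\rho^2}.$$
The derivative of the last fraction with respect to $\rho$ is a multiple of $q\rho-r(1-\rho)^2$, which vanishes at $\theta=q$. The derivative of $z(\theta)^2$ is negative. Hence $F(\tilde q)<F(q)$ for some $\tilde q>q$.

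Let $X^\theta$ be the trajectory that the rule assigns to agent 1. Truthfulness gives $\mathsf E\|X^q\|_q^2\le\mathsf E\|X^{\tilde q}\|_q^2$. Using the triangle inequality and $\|\cdot\|_q\le\|\cdot\|_{\tilde q}$, we obtain
$$\sqrt{2\ell(q)}+\sqrt{2\ell(\tilde q)}\ge\|\bar{\mathbf x}^q\|_q-\|\bar{\mathbf x}^{\tilde q}\|_q .$$
The right side does not depend on the rule, and it tends to $\sqrt{F(q)}-\sqrt{F(\tilde q)}>0$. □
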